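# Leaving one plan: the size of control theories in Dynamic Answer Set Programming over finite traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a control theory in dynamic Answer Set Programming (ASP) must be if it is to leave no redundant plan. Our action theories are propositional, present-centered temporal programs with dynamic constraints. We show that every solvable action theory has a dynamic constraint of polynomial size, without converse or auxiliary atoms, that leaves exactly one plan. This holds although shortest plans may be exponentially long and doubly exponentially many. If the theory has a neutral waiting action, a single such constraint leaves exactly one plan for every solvable horizon. These are existence results, and both fail for temporal constraints over the visible atoms. Without waiting, leaving one plan per horizon may require exponential size, even if every horizon is solvable and the control theory may contain present-centered rules with auxiliary atoms. Finally, for normal action theories, polynomial size is regained constructively once dynamic formulas with auxiliary atoms may occur outside negation.

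## 1 Introduction

A short instruction can pin down a long route, provided the listener has a map. Control knowledge in planning works in this way: an action theory says what can be done, and a control theory says which of the resulting plans are worth considering. Cabalar, Diéguez, Laferrière and Schaub [5] bring this division of labor, pioneered by Golog [15], to dynamic ASP. They write the action theory as a temporal logic program, and the control theory as a dynamic formula inside an integrity constraint. In their elevator example, one short formula reduces up to 200900 traces to exactly two, at every horizon they test. Its last instruction is to wait until the trace ends.

This raises a question that, to our knowledge, has not been asked: *how large must a control theory be if it is to remove all redundancy?* The obvious methods are expensive. Spelling out a plan may take exponential space. Selecting the lexicographically least plans may require automata exponentially larger than the state space [12]. Moreover, an $n$-bit counter with one free action has $2^{2^n}$ shortest plans, so formulas of polynomial size can single out only a vanishing fraction of them.

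For propositional, present-centered action theories with dynamic constraints, we obtain the following results:

1. Every solvable action theory has a dynamic control formula of polynomial size that leaves exactly one plan, a shortest one.
2. If the theory has a neutral waiting action, one formula of polynomial size leaves exactly one plan for each solvable horizon.
3. Without waiting, this may take exponential size, even if all horizons are solvable, exponentially many plans are tolerated, and present-centered rules with auxiliary atoms are allowed.
4. For normal action theories, non-negated dynamic formulas with auxiliary atoms leave one plan per solvable horizon, and can be computed in polynomial time.

For (1), we show that some plan is determined by polynomially many counts of actions, each of which a path expression can check. This adapts isolation techniques from complexity theory [1, 16, 21]. Result (2) follows by ending the count where the waiting begins. In both cases, temporal control formulas may have to be exponentially larger. For (3), we build a theory in which choosing a plan means finding two pigeons in the same hole. Together, (3) and (4) separate the negated formulas implemented in [5] from the unrestricted ones proposed there as future work. All proofs are in the appendix.

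## 2 Action and control theories

We use the language of [5], which extends Linear Dynamic Logic on finite traces ($\mathrm{LDL}_f$ [9]) with converse:

$$\varphi ::= a \mid \bot \mid \top \mid [\rho]\varphi \mid \langle\rho\rangle\varphi \qquad\qquad \rho ::= \tau \mid \varphi? \mid \rho+\rho \mid \rho;\rho \mid \rho^* \mid \rho^-$$

The other operators are abbreviations:

$$\varphi\wedge\psi=\langle\varphi?\rangle\psi\qquad \varphi\vee\psi=\langle\varphi?+\psi?\rangle\top\qquad \varphi\to\psi=[\varphi?]\psi\qquad\neg\varphi=\varphi\to\bot$$

$$\mathsf F=[\tau]\bot\qquad\mathsf I=[\tau^-]\bot\qquad\bullet\varphi=\langle\tau^-\rangle\varphi\qquad\Diamond\varphi=\langle\tau^*\rangle\varphi\qquad\Box\varphi=[\tau^*]\varphi$$

Also, $\rho^0=\top?$ and $\rho^{n+1}=\rho;\rho^n$. The *size* $|\varphi|$ counts symbols after all abbreviations have been expanded, without sharing subformulas. A formula is *temporal* if it is built with Boolean connectives and the usual past and future operators of linear temporal logic.

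A *trace* is a finite nonempty sequence $\mathbf T=\langle T_k\rangle_{k\in[0..\lambda)}$ of sets of atoms. Its length $\lambda$ is also called its *horizon*. We write $\mathbf H\le\mathbf T$ if both have the same length and $H_k\subseteq T_k$ for all $k$.

Following the three-valued semantics of [5], such a pair $\langle\mathbf H,\mathbf T\rangle$ gives atom $a$ at time $k$ the value 2 if $a\in H_k$, the value 1 if $a\in T_k\setminus H_k$, and 0 otherwise. The constants $\bot$ and $\top$ have values 0 and 2, and

$$\mathit{val}(k,\langle\rho\rangle\varphi)=\max_j\ \min\big(\mathit{val}(k,j,\rho),\mathit{val}(j,\varphi)\big),$$
$$\mathit{val}(k,[\rho]\varphi)=\min_j\ \mathrm{imp}\big(\mathit{val}(k,j,\rho),\mathit{val}(j,\varphi)\big),$$

where $\mathrm{imp}(x,y)$ is 2 if $x\le y$ and $y$ otherwise. The step $\tau$ has value 2 on the pairs $(k,k+1)$, the test $\varphi?$ has value $\mathit{val}(k,\varphi)$ on $(k,k)$, and both are 0 elsewhere. Choice is maximum, sequence is max-min composition, star is the maximum over all powers, and converse swaps the two time points.

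A *model* of a theory gives each of its formulas the value 2 at time 0. For $\mathbf H=\mathbf T$ this is classical satisfaction. A trace $\mathbf T$ is a *stable model* if $\langle\mathbf T,\mathbf T\rangle$ is a model and no $\langle\mathbf H,\mathbf T\rangle$ with $\mathbf H<\mathbf T$ is.

A *rule* $B\to A$ is imposed at the first time point (initial rule), at all later ones (dynamic rule), or at the last one (final rule). Its body $B$ is a conjunction, and its head $A$ a disjunction, of literals $a$ and $\neg a$. Bodies of dynamic rules may also contain $\bullet a$ and $\neg{\bullet a}$. Such rules are called *present-centered* [6], and a *program* is a finite set of them.

A *dynamic constraint* is a formula $\neg\varphi$. Its value is 0 or 2 and depends only on $\mathbf T$. Hence adding it to a theory just removes the stable models that satisfy $\varphi$ classically.

**Definition 1 (Action theory).** A theory is *incremental* if it consists of a program and finitely many dynamic constraints. It is *normal* if no rule head has more than one unnegated atom. An *action theory* is an incremental theory $P$ together with a nonempty set $V$ of its atoms, called *visible*. For any theory $\Gamma$, we let $L(\Gamma)$ be the set of restrictions to $V$ of its stable models. The elements of $L(P)$ are the *plans* of $P$.

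One may take for $V$ just the actions, or all atoms. Plans are words over the alphabet $2^V$. For a letter $z\subseteq V$, we let $\chi_z$ be the conjunction of literals that describes it.

**Definition 2 (Control).** A *control theory* for $P$ is an incremental theory $C$, over any atoms, with $L(P\cup C)\subseteq L(P)$. It *leaves* the plans in $L(P\cup C)$. It is

- *complete* if it leaves a plan of every length at which $P$ has one;
- *$K$-selective* if it leaves at most $K$ plans of each length;
- *perfect* if it is complete and 1-selective.

A *control formula* is a dynamic formula $\gamma$ over $V$, used as the control theory $\{\neg\neg\gamma\}$.

Thus, a control formula leaves exactly the plans that satisfy it classically. Our upper bounds in Sections 3 and 4 use control formulas only, whereas the lower bound in Section 4 covers all control theories.

By an *automaton* we mean a nondeterministic finite one. The next fact combines the pointwise evaluation of programs [6] with Shepherdson's treatment of two-way automata [19].

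**Proposition 1.** *If $\Gamma$ is incremental, then $L(\Gamma)$ is accepted by an automaton with $2^{O(|\Gamma|^2)}$ states. If $\Gamma$ is a program with $n$ atoms, then $2^n+2$ states suffice.*

Our examples are described as *machines* with Boolean registers. At each time point, a machine guesses some bits and uses a Boolean circuit to update its registers, output a letter, and possibly reject. It may also reject when the trace ends. A machine with circuits of size $O(n)$ amounts to a normal program of size $O(n)$. This program has rules $a\vee\neg a$ for the guesses, one atom with acyclic defining rules per gate, and rules with empty heads for rejection.

## 3 Isolating a plan

**Theorem 1 (Isolation).** *Let $P$ be an action theory whose plans are accepted by an automaton with $N$ states. Let $\lambda$ be the length of some plan, and let $\ell=\lceil\log_2\lambda\rceil+2$. There is a converse-free control formula of size*
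$$O\big(|V|\,\ell^7(\ell+\log N)\big)$$
*that leaves exactly one plan, and this plan has length $\lambda$. Given real costs for the visible atoms, the plan can be chosen to have least total cost among the plans of length $\lambda$.*

A shortest plan has $\lambda\le N$, so Proposition 1 makes the bound polynomial in $|P|$. For a program with $n$ atoms, it is $O(n^9)$ regardless of the number of rules. Applying the theorem to $\neg\neg\varphi$ and the rules $a\vee\neg a$ at all time points yields a purely classical statement.

**Corollary 1.** *For every classically satisfiable dynamic formula $\varphi$, there is a converse-free formula $\gamma$ over the same atoms, of size polynomial in $|\varphi|$, such that $\varphi\wedge\gamma$ has exactly one finite classical model over these atoms.*

To prove Theorem 1, we identify a plan by counting how often each atom holds on certain sets of time points. Fix integers $m\ge1$ and $\ell\ge2$ with $m<2^\ell$.

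**Definition 3 (Sieve, profile).** A *sieve* is a list of at most $\ell+2$ pairs $(p,R)$, where $p$ is one of the first $\ell(\ell+2)$ primes and $R\subseteq[0..p)$. It denotes the set of all $k\in[0..m)$ such that $(m-k)\bmod p\in R$ for each of its pairs. Given a list $\mathcal S$ of sieves, the *profile* of a word $u$ of length $m$ is the vector of the numbers
$$\#_{S,a}(u)=|\{k\in S\mid a\in u_k\}|\qquad(S\in\mathcal S,\ a\in V).$$

The first lemma is a version of the hashing argument of Valiant and Vazirani [21] that uses only tests available to path expressions.

**Lemma 1.** *For every family $\mathcal D$ of nonempty subsets of $[0..m)$, there are at most $\lceil16(\ell+2)\ln(|\mathcal D|+1)\rceil$ sieves such that each $D\in\mathcal D$ meets one of them in exactly one point.*

A sieve separates two words if it meets in exactly one point the set of positions where they disagree on some atom. There are far too many pairs of plans to separate them all. However, the recursive scheme of [1, 16] shows that it suffices to separate few pairs at each of $\ell$ scales.

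**Lemma 2.** *Let $W\neq\emptyset$ be the set of words of length $m$ accepted by an automaton with $N$ states. There are a list $\mathcal S$ of $O(\ell^2(\ell+\log N))$ sieves and a word $u\in W$ whose profile is shared by no other word in $W$. Given real costs for the atoms, $u$ can be chosen to have least total cost in $W$.*

It remains to express the length and the profile of $u$. Although these numbers may be exponential, they are determined by their residues modulo small primes. We count up to the first point at which a given formula $\varepsilon$ holds, and put $\mathit{step}=(\neg\varepsilon)?;\tau$. For a prime $p$ and $R\subseteq[0..p)$, let

$$\mathit{res}(p,R)=\langle(\mathit{step}^p)^*\rangle\theta_0,\qquad\theta_p=\bot,\qquad\theta_r=\begin{cases}\varepsilon\vee\langle\mathit{step}\rangle\theta_{r+1}&\text{if }r\in R,\\ \langle\mathit{step}\rangle\theta_{r+1}&\text{if }r\in[0..p)\setminus R.\end{cases}$$

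Let $Q$ be the shortest initial list of primes whose product $\mu$ is at least $2^\ell$. The length is fixed by

$$\mathit{len}=\delta\wedge[\mathit{step};\mathit{step}^*]\neg\delta,\qquad\text{where }\delta=\bigwedge_{q\in Q}\mathit{res}(q,\{m\bmod q\}).$$

For a formula $\varphi$ and $c\in[0..m]$, put $\mathit{skip}=((\neg\varphi)?;\mathit{step})^*$ and $\mathit{hit}=\varphi?;\mathit{step};\mathit{skip}$, and let

$$\mathit{count}(\varphi,c)=\bigwedge_{q\in Q}\big\langle\mathit{skip};(\mathit{hit}^q)^*;\mathit{hit}^{\,c\bmod q}\big\rangle\varepsilon .$$

The control formula is then

$$\gamma(\varepsilon,u,\mathcal S)=\mathit{len}\wedge\bigwedge_{S\in\mathcal S,\ a\in V}\mathit{count}\Big(a\wedge\bigwedge_{(p,R)\in S}\mathit{res}(p,R),\ \#_{S,a}(u)\Big).$$

**Lemma 3.** *Let $\mathcal S$ be nonempty. A trace classically satisfies $\gamma(\varepsilon,u,\mathcal S)$ iff $m$ is the first point at which $\varepsilon$ holds and the first $m$ letters of the trace have the profile of $u$. The formula has size $O(|\varepsilon|\,|V|\,|\mathcal S|\,\ell^5)$.*

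Theorem 1 is obtained with $\varepsilon=\mathsf F$. A different end marker lets us treat all horizons at once.

**Definition 4 (Waiting).** An action theory $P$ *can wait* if each letter $z$ has a letter $\hat z$ such that, for every possibly empty word $u$,
$$uz\in L(P)\quad\text{iff}\quad u\hat zz\in L(P).$$

Waiting is thus neutral: it neither spoils nor repairs a plan. The elevator theory of [5], with its four actions visible, can wait by taking $\hat z=\{\mathit{wait}\}$.

**Theorem 2 (Perfect control).** *Let $P$ be an action theory that can wait and whose plans are accepted by an automaton with $N\ge2$ states. Then $P$ has a perfect, converse-free control formula of size $O(|V|^2\log^8N)$, which is polynomial in $|P|$.*

Path expressions are essential in both theorems. As an example, take $V=\{a,\mathit{wait}\}$ and a machine with a hidden counter whose plans are

$$\emptyset^i\,\{a\}\,\emptyset^j\,\{\mathit{wait}\}^k\,\emptyset\qquad\text{with }\{i,j\}=\{2^n,2^n+1\}\text{ and }k\ge0.\tag{1}$$

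This is a normal action theory of size $O(n)$ that can wait. It has two plans at each solvable horizon, and $\Diamond(a\wedge\langle(\tau;\tau)^*\rangle\mathsf F)$ is a perfect control formula for it. In contrast, the usual stuttering argument [22] gives the following.

**Proposition 2.** *A temporal control formula that leaves exactly one of the plans (1) of some length has size at least $2^{n-1}$.*

## 4 Control without waiting

One might expect Theorem 2 to use waiting only to keep the set of solvable horizons simple. The next result shows that selection can be hard even when this set is trivial.

**Theorem 3 (Lower bound).** *For every $n\ge1$, there is a normal program $P_n$ of size $O(n)$ that has plans of every length, and such that each complete, $K$-selective control theory $C$ for $P_n$ satisfies*
$$|C|+n=\Omega\big((2^n/K)^{1/4}\big).$$

In particular, exponential size is needed even to get down to $2^{n/2}$ plans per horizon.

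Let $M=2^n$. By Chebyshev's estimates, there is $b=O(n)$ such that the set $\Pi$ of primes in $[M..2^b)$ has more than $M$ elements. We regard these primes as pigeons. At time $t$, pigeon $p$ sits in the hole

$$h_p(t)=(t\bmod p)\bmod M.$$

The program $P_n$ is the following machine.

- At time 0, it guesses and stores two numbers with $M\le p<p'<2^b$. It outputs their bits as the letter $\overline{p,p'}$. All later letters are empty.
- At time $t$, two counters hold $t\bmod p$ and $t\bmod p'$.
- In parallel, it enumerates the multiples $2d,3d,\dots$ below $2^b$ for $d=2,3,\dots$, using one addition per step. It rejects if it meets $p$ or $p'$. The enumeration is finished after some number $t_0$ of steps.
- When the trace ends, it rejects unless the counters agree on their $n$ lowest bits.

All these operations have circuits of size $O(n)$. For every $t$, the words

$$\overline{p,p'}\ \emptyset^t\qquad\text{with }p<p'\text{ in }\Pi\text{ and }h_p(t)=h_{p'}(t)\tag{2}$$

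are plans, so every horizon is solvable by the pigeonhole principle. For $t\ge t_0$, there are no other plans of length $t+1$.

**Lemma 4.** *Suppose that an automaton with $N$ states accepts a subset of $L(P_n)$ containing between 1 and $K$ words of each positive length. Then $K(\log_2N+2)^2>2^n$.*

The idea is that a cycle of a small automaton can keep track of only a few pigeons. With few words per length, such cycles could be used to find a collision after inspecting few pigeons, which is impossible.

Exponential size is also sufficient, by a pumping argument in the style of Chrobak [8].

**Proposition 3.** *If the plans of $P$ are accepted by an automaton with $N$ states, then $P$ has a perfect, converse-free control formula of size $|V|\,N^{O(1)}$.*

**Corollary 2.** *For action theories that are programs of size $n$, the worst-case size of a smallest perfect control theory is $2^{\Theta(n)}$. The same holds for control formulas.*

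## 5 Control beyond constraints

We now allow dynamic formulas outside negation. Order the letters lexicographically by their bit vectors, and order words of equal length lexicographically.

**Theorem 4 (Non-negated control).** *Given a normal action theory $P$, one can compute in polynomial time a dynamic theory $\Delta$, with auxiliary atoms, such that $L(P\cup\Delta)$ consists of the least plan of each solvable horizon.*

The construction combines saturation [11] with Friedman's translation [13]. We first write a classical formula $\Psi$, over $V$ and a fresh set $X$ of atoms, saying that $X$ encodes a smaller plan of the same length. Let $s$ be another fresh atom. For $x\in X$ and $a\in V$, define

$$x^s=x\vee s\qquad a^s=\neg\neg a\vee s\qquad\bot^s=s\qquad\top^s=\top$$
$$(\langle\rho\rangle\varphi)^s=\langle\rho^s\rangle\varphi^s\vee s\qquad([\rho]\varphi)^s=[\rho^s]\varphi^s$$

where $\rho^s$ results from translating the tests in $\rho$. Then $\Delta$ consists of the three formulas

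$$\neg\neg s,\qquad(\Psi^s\to s)\to s,\qquad\Diamond s\to\Box\Big(s\wedge\bigwedge X\Big).\tag{3}$$

The three-valued semantics explains why this works. When $s$ has value 1 everywhere, translated formulas take only the values 1 and 2, on which all operators behave classically. The minimality test for stable models thereby becomes a search for a smaller plan.

Since the programs $P_n$ are normal, Theorems 3 and 4 give an exponential gap between incremental and unrestricted dynamic theories as means of control.

## 6 Discussion

We have determined when redundancy can be removed at polynomial cost in three settings. For a single plan, and for all horizons in the presence of neutral waiting, a converse-free dynamic constraint always suffices. For all horizons without waiting, exponential size may be necessary. For normal action theories, non-negated formulas with auxiliary atoms avoid this cost.

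Temporal and procedural control knowledge has long been used in planning [3, 15], including answer set planning [20], and automata for dynamic constraints are studied in [7]. That work concerns how to express and enforce given knowledge. Bäckström and Jonsson [2] prove limits on compact representations from which the actions of a plan can be retrieved. A control formula is a different kind of representation: together with the action theory, it recognizes a plan without giving efficient access to its actions.

The scheme of Lemma 2, which breaks ties at successively larger scales, is due to work on branching programs, notably by Agrawal, Gurjar, Korwar and Saxena [1] and by van Melkebeek and Prakriya [16]. What we add is that the isolating weights can be replaced by counts on sieves. This makes the whole isolation test a dynamic formula of polylogarithmic size in the number of states, with no auxiliary atoms.

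The closest predecessor of Lemma 4 is due to Fleischer and Shallit [12]; see also [18]. They show that the lexicographically least words of each length in the language of a deterministic $N$-state automaton need $2^{\Theta(\sqrt{N\log N})}$ states in the worst case, even nondeterministically. Our bound has the weaker form $2^{N^{\Omega(1)}}$ and uses a growing alphabet, but it holds for *every* way of selecting one word, or few words, of each length. Known lower bounds for unambiguous unary automata [17] also use cycles of coprime lengths. They rely on a complicated set of lengths, whereas $P_n$ has plans of all lengths. Our adversary adapts the argument that turns few certificates into a shallow decision tree, cf. [14]. The ability of stable models to quantify over competing traces, used in Theorem 4, also underlies the complexity of temporal equilibrium logic [4].

Theorems 1 and 2 are existence results. Their formulas depend on the problem instance, and we make no claim about solver performance. An efficient construction is unlikely. Consider the action theory whose plans are the one-state traces satisfying a given circuit. Computing the formula of Theorem 1 in polynomial time would prune every satisfiable circuit to a single satisfying assignment, which implies $\mathrm{NP}\subseteq\mathrm{P/poly}$ [10].

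Two questions remain open. One is whether temporal formulas suffice for Theorem 1 when all atoms are visible. The other is whether, without waiting, a complete control formula of polynomial size can always bound the number of plans independently of the horizon.

## A Proofs

By adding two states, we may assume when convenient that an automaton has one initial state and one accepting state, the latter without outgoing transitions. This does not affect nonempty words.

**Proof of Proposition 1.** Let $\mathbf T$ be a classical model of a program. Call $T_k$ *minimal* if no $H_k\subsetneq T_k$ satisfies the rules imposed at $k$, where state $k$ is read as $\langle H_k,T_k\rangle$ and the preceding state, if any, as $\langle T_{k-1},T_{k-1}\rangle$. We claim that $\mathbf T$ is stable iff all its states are minimal.

If $\langle\mathbf H,\mathbf T\rangle$ is a model with $\mathbf H<\mathbf T$, then the first state at which they differ is not minimal. Conversely, suppose that $H_k$ witnesses that $T_k$ is not minimal, and put $H_j=T_j$ for $j\ne k$. The rules at $k$ hold. At any $j\neq k$, a body with nonzero value is true in $\mathbf T$, and so is its head. The head refers only to state $j$, so it has value 2. Hence $\langle\mathbf H,\mathbf T\rangle$ is a model, which proves the claim.

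Satisfaction and minimality at $k$ depend only on $T_{k-1}$, $T_k$ and whether $k$ is initial or final. An automaton can check both by remembering the previous set of atoms. With a start state and an accepting state, this takes $2^n+2$ states.

It remains to check a formula $\varphi$ classically with $2^{O(|\varphi|^2)}$ states, since we can then take a product and project to $V$. Push converse inward until it applies only to $\tau$. For each subformula $\langle\rho\rangle\psi$ or $[\rho]\psi$, take a linear-size automaton for $\rho$, whose transitions are empty moves, tests, $\tau$ or $\tau^-$. Add a state $f$ that can move freely in both directions. It is entered from the final state when $\psi$ holds (for a diamond) or fails (for a box). The truth of the subformula at $k$ is determined by whether the initial state at $k$ reaches $f$ at $k$.

Let $E_k^{\le}$ contain the pairs $(q,q')$ such that $q$ at $k$ reaches $q'$ at $k$ using only time points $\le k$. Define $E_k^{\ge}$ symmetrically. The relation $E_k^{\le}$ is determined by the truth values of the tests and of $\psi$ at $k$, together with $E_{k-1}^{\le}$ if $k>0$. The symmetric statement holds for $E_k^{\ge}$. Unrestricted reachability from $k$ to $k$ is the transitive closure of $E_k^{\le}\cup E_k^{\ge}$.

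Our automaton guesses these relations and all truth values, which takes $O(|\varphi|^2)$ bits per time point, and checks the local conditions. By induction on subformulas, the correct guess is the only consistent one. QED

**Proof of Lemma 1.** Choose $j\in[1..\ell+2]$ uniformly. Form a sieve $S$ from $j$ independent pairs $(p,R)$, with $p$ uniform among the permitted primes and $R$ a uniform subset of $[0..p)$.

A point passes one pair with probability $1/2$. For distinct $k,k'\in[0..m)$, the number $k-k'$ has fewer than $\ell$ prime divisors. So $p$ divides it with probability $\eta<1/(\ell+2)$, and both points pass one pair with probability $(1+\eta)/4$. Conditioned on $j$, we get

$$\Pr[k\in S]=2^{-j},\qquad\Pr[k,k'\in S]=4^{-j}(1+\eta)^j<3\cdot4^{-j}.$$

Fix $D\in\mathcal D$. With probability $1/(\ell+2)$ we have $j=\lceil\log_2|D|\rceil+2$. In this case $x=|D|2^{-j}$ lies in $(1/8,1/4]$, and

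$$\Pr[\,|S\cap D|=1\,]\ \ge\ \sum_{k\in D}\Big(\Pr[k\in S]-\sum_{k'\in D\setminus\{k\}}\Pr[k,k'\in S]\Big)\ \ge\ x-3x^2\ \ge\ \tfrac1{16}.$$

Thus a random sieve succeeds for $D$ with probability at least $1/(16(\ell+2))$. The stated number of independent sieves all fail for $D$ with probability at most $1/(|\mathcal D|+1)$. A union bound concludes the proof. QED

**Proof of Lemma 2.** For an interval $I\subseteq[0..m)$, let $W(I,q,q')$ be the set of words indexed by $I$ that lead from state $q$ to state $q'$. Their profiles are defined by counting within $I$, so profiles add up under concatenation.

The first sieve in our list is the empty one, which denotes $[0..m)$. Hence the cost of a word is a linear function of its profile. We compare profiles first by cost, and then lexicographically, with earlier sieves taking precedence. This total order is compatible with addition, and appending sieves only breaks ties.

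A *block of level $i$* is a nonempty set $[j2^i..(j+1)2^i)\cap[0..m)$. We construct lists $\mathcal S_0,\dots,\mathcal S_\ell$, each extending the previous one, with this property:

> For each block $I$ of level $i$, every nonempty $W(I,q,q')$ has exactly one word of least $\mathcal S_i$-profile.

For $i=0$ the empty sieve suffices, because a single letter is determined by its profile.

Suppose that $\mathcal S_i$ is given. A block $I$ of level $i+1$ is either a block of level $i$, for which there is nothing to do, or the union of two such blocks $I'$ and $I''$. Take a word of least $\mathcal S_i$-profile in $W(I,q,q')$, and let $r$ be the state of one of its runs between $I'$ and $I''$. Its two parts have least profile in $W(I',q,r)$ and $W(I'',r,q')$, since otherwise an exchange would lower the sum. By induction, $r$ determines both parts. So $W(I,q,q')$ has at most $N$ words of least $\mathcal S_i$-profile.

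For any two of these words, choose an atom on which they disagree somewhere. Put into $\mathcal D$ the set of all points where they disagree on that atom. Over all $I,q,q'$, this gives $|\mathcal D|\le mN^4$. Append the $O(\ell(\ell+\log N))$ sieves provided by Lemma 1 to obtain $\mathcal S_{i+1}$.

A sieve meeting such a set in exactly one point gives the two words different counts for the chosen atom. Hence the previously least words of each $W(I,q,q')$ now have distinct profiles, and exactly one of them is least.

The only block of level $\ell$ is $[0..m)$. Take $\mathcal S=\mathcal S_\ell$, and let $u$ be the unique word of least profile in $W$. QED

**Proof of Lemma 3.** If $\varepsilon$ holds nowhere, then $\delta$ is false. Otherwise, let $e$ be the first point at which $\varepsilon$ holds. The path $\mathit{step}$ advances from every $k<e$ and is blocked at $e$. Therefore, for $k\le e$, the formula $\mathit{res}(p,R)$ holds at $k$ iff $(e-k)\bmod p\in R$. By the Chinese remainder theorem, $\delta$ holds at $k\le e$ iff $e-k\equiv m\pmod\mu$.

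If $e=m$, then among the points up to $e$, the formula $\delta$ holds only at 0, because $m<\mu$. If $e\neq m$ and $\delta$ holds at 0, then $e\ge m+\mu$, so $\delta$ also holds at the point $\mu\in[1..e]$. Thus $\mathit{len}$ holds iff $e=m$.

Assume $e=m$. The path $\mathit{skip};\mathit{hit}^{\,i}$ leads from 0 to $m$ iff exactly $i$ points of $[0..m)$ satisfy $\varphi$. So $\mathit{count}(\varphi,c)$ says that the number of these points is congruent to $c$ modulo $\mu$. Both numbers lie in $[0..m]$, so they are congruent iff they are equal. The formula counted for $S$ and $a$ holds at $k<m$ iff $k\in S$ and $a$ holds at $k$. This proves the first claim.

For the size, we use Chebyshev's estimates. The primes in sieves are $O(\ell^2\log\ell)$, and $|\mathit{res}(p,R)|=O(p\,|\varepsilon|)$. So each counted formula has size $O(|\varepsilon|\,\ell^3\log\ell)$. The list $Q$ has $O(\ell/\log\ell)$ primes, each of them $O(\ell)$, so their sum is $O(\ell^2/\log\ell)$. Hence each $\mathit{count}$ formula has size $O(|\varepsilon|\,\ell^5)$, and $\mathit{len}$ is within the same bound. QED

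**Proof of Theorem 1.** Let $z$ be the last letter of a cheapest plan of length $\lambda$. If $\lambda=1$, take $\mathsf F\wedge\chi_z$.

Otherwise, put $m=\lambda-1$. Changing the accepting states gives an automaton for $\{u\mid uz\in L(P)\}$. Apply Lemma 2 to obtain $u$ and $\mathcal S$, and take
$$\gamma(\mathsf F,u,\mathcal S)\wedge\Diamond(\mathsf F\wedge\chi_z).$$
By Lemma 3, a plan satisfies this formula iff it is $u'z$ with $u'$ of length $m$ and of the same profile as $u$. By Lemma 2, this means $u'=u$. The claims on size and cost follow from the two lemmas. QED

**Proof of Theorem 2.** If there is no plan, take $\top$. Otherwise, let a shortest plan have length $m+1\le N$ and last letter $z$, and put $y=\hat z$. By waiting, the solvable horizons are exactly those above $m$. Let
$$\varepsilon=\langle(\chi_y?;\tau)^*\rangle(\chi_z\wedge\mathsf F).$$
It holds at $k$ iff the suffix starting at $k$ belongs to $y^*z$. If $m=0$, then $\varepsilon$ itself is perfect.

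For $m\ge1$, let $W=\{u\mid |u|=m,\ uz\in L(P)\}$. No word of $W$ ends in $y$, since deleting that letter would give a shorter plan. Take $\ell=\lceil\log_2N\rceil+2$, obtain $u\in W$ and $\mathcal S$ from Lemma 2, and let $\gamma=\gamma(\varepsilon,u,\mathcal S)$.

Each $uy^jz$ is a plan. Since $u$ does not end in $y$, the formula $\varepsilon$ first holds at $m$, and the plan satisfies $\gamma$.

Conversely, a plan satisfying $\gamma$ has the form $u'y^jz$, where $u'$ has length $m$ and the profile of $u$. Deleting the $j$ waiting steps shows that $u'\in W$, so $u'=u$. Thus $\gamma$ is perfect. Its size follows from Lemmas 2 and 3, with $|\varepsilon|=O(|V|)$. QED

**Proof of Proposition 2.** Classically, all temporal operators reduce to next, previous, until and since without increasing the nesting depth. Fix words $u,u'$ and a letter $x$. We claim that, for a formula of temporal depth at most $d$ and for all $k>2d$, its sequence of truth values along $ux^ku'$ has the form $\alpha\,c^{k-2d}\beta$. Here $|\alpha|=|u|+d$, and $\alpha$, $c$, $\beta$ do not depend on $k$.

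The proof is by induction on the formula. Atoms and Boolean connectives are immediate. Next and previous shift the sequence by one position, which is absorbed by increasing $d$. On an interval where both its arguments are constant, an until formula is constant. Its values inside and outside the interval do not depend on the interval's positive length. The same holds for since.

Consequently, a formula of depth less than $2^{n-1}$ cannot tell a block $\emptyset^{2^n}$ from a block $\emptyset^{2^n+1}$. Applying this twice, it satisfies both plans of a given length or neither. QED

**Proof of Lemma 4.** Let $L'$ be the accepted language. For a pair $v=\{p<p'\}\subseteq\Pi$, let
$$S_v=\{t\mid\overline{p,p'}\,\emptyset^t\in L'\}.$$
Put $t_1=\max(t_0,N)$. By (2), each $t\ge t_1$ belongs to at least one and at most $K$ of these sets. If $t\in S_v$ and $t\ge t_1$, then an accepting run repeats a state while reading $\emptyset^t$. This gives a number $d\in[1..N]$ with $t+d\,\mathbb N\subseteq S_v$.

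We introduce one *variable* for each prime $q$ with $q\le N$ or $q\in\Pi$. It ranges over the residues modulo $\tilde q$, where $\tilde q$ is the largest power of $q$ not exceeding $N$ if $q\le N$, and $\tilde q=q$ otherwise. Every integer induces a total assignment to these variables. By the Chinese remainder theorem, every total assignment is induced by arbitrarily large integers. The *hole* of a value $x$ of a variable $p\in\Pi$ is $(x\bmod p)\bmod M$.

For each $v=\{p,p'\}$, $t$ and $d$ as above, restrict the assignment induced by $t$ to the primes dividing $dpp'$. Call the result a *certificate* with *label* $v$. It has at most $w=\lfloor\log_2N\rfloor+2$ variables. Certificates have three properties.

**(a)** Every total assignment extends some certificate. Indeed, it is induced by some $t\ge t_1$, and $t$ lies in some $S_v$.

**(b)** No total assignment extends certificates with $K+1$ distinct labels. Indeed, take an integer $t'$ that induces the assignment and is large enough for all of these certificates. For each certificate, obtained from $v,t,d$, we have $t'\equiv t\pmod d$, since every power of a prime $q$ that divides $d$ also divides $\tilde q$. Thus $t'\in S_v$ for $K+1$ different labels $v$, which is impossible.

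**(c)** A certificate with label $\{p,p'\}$ puts $p$ and $p'$ in the same hole, by (2).

Call a partial assignment *safe* if it puts its variables from $\Pi$ in pairwise distinct holes. Every $p\in\Pi$ is at least $M$, so it can be put in any hole. Hence a safe assignment to fewer than $M$ variables can be extended safely to any further variable.

Suppose that $Kw^2\le M$. We construct safe assignments $\emptyset=\alpha_0\subseteq\dots\subseteq\alpha_w$, where $\alpha_i$ assigns at most $iKw$ variables, with this property:

> Each certificate consistent with $\alpha_i$ has at most $w-i$ variables not assigned by $\alpha_i$.

The case $i=0$ is clear. Given $\alpha_i$ with $i<w$, choose a maximal family $\mathcal G$ of certificates with distinct labels such that $\alpha_i$ and all members of $\mathcal G$ are jointly consistent. By (b), $|\mathcal G|\le K$. Let $\alpha_{i+1}$ be any safe extension of $\alpha_i$ to the variables occurring in $\mathcal G$. It need not agree with the members of $\mathcal G$.

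Let $c$ be a certificate consistent with $\alpha_{i+1}$. Its label does not occur in $\mathcal G$. Otherwise, $\alpha_{i+1}$ would assign both primes of that label, and by (c) it would not be safe. By maximality, $c$ therefore disagrees with a member of $\mathcal G$ on some variable. Both are consistent with $\alpha_i$, so this variable is not assigned by $\alpha_i$. It is assigned by $\alpha_{i+1}$, which establishes the property for $i+1$.

By (a), some certificate is consistent with $\alpha_w$. It has no unassigned variable, so it is contained in $\alpha_w$. By (c), this contradicts safety. Hence $Kw^2>M$. QED

**Proof of Theorem 3.** The size of $P_n$ and its solvability at all horizons were shown in Section 4. The theory $P_n\cup C$ is incremental. By Proposition 1, $L(P_n\cup C)$ has an automaton with $\log_2N=O((|C|+n)^2)$. Lemma 4 gives $\log_2N+2>(2^n/K)^{1/2}$, and the bound follows. QED

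**Proof of Proposition 3.** Consider each triple $(q,d,r)$ with $0\le r<d\le N$ such that state $q$ lies on a closed walk of length $d$, and some accepting run through $q$ has length congruent to $r$ modulo $d$. Fix the label $y$ of such a walk. Fix also a shortest such run, with label $xz$, where $x$ leads to $q$.

This run never repeats a combination of state, length modulo $d$, and the information whether $q$ has been visited. So $|xz|<2N^2$. Moreover, $z$ is nonempty, because the accepting state has no outgoing transitions. We have $xy^*z\subseteq L(P)$.

An accepting run of length $\lambda\ge N$ repeats a state, so it yields a triple whose set $xy^*z$ contains a word of length $\lambda$. Add one singleton set for each solvable horizon below $N$. We obtain at most $N^3+N$ sets $E_1,E_2,\ldots\subseteq L(P)$. Together they cover all solvable horizons, and each has at most one word of each length.

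Each $E_i$ is defined by a formula $\varphi_i=\langle\rho_i\rangle(\chi_c\wedge\mathsf F)$ of size $O(|V|N^2)$. Here $c$ is the last letter of its words, and $\rho_i$ spells out the rest, using $\chi_{c'}?;\tau$ for a letter $c'$. Replacing all formulas $\chi$ by $\top$ gives a formula $\psi_i$ that holds on exactly the traces whose length occurs in $E_i$. Then
$$\bigvee_i\Big(\varphi_i\wedge\bigwedge_{j<i}\neg\psi_j\Big)$$
leaves, at each solvable horizon, only the word from the first set that covers it. QED

**Proof of Corollary 2.** The upper bound follows from Propositions 1 and 3. The lower bound is Theorem 3 with $K=1$. QED

**Proof of Theorem 4.** Let $\mathcal A$ be the set of atoms of $P$, and $n=|\mathcal A|$. The set $X$ contains fresh atoms $a'$ and $a^{(0)},\dots,a^{(n)}$ for each $a\in\mathcal A$.

*The formula $\Psi$.* For a rule $r$ with an unnegated head atom, let $B_r^i$ be the conjunction of:

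- $\mathsf I$, $\neg\mathsf I$ or $\mathsf F$, according as $r$ is initial, dynamic or final;
- $c^{(i)}$ for each atom $c$ that occurs as a body literal without $\neg$ or $\bullet$;
- the primed versions of the other body literals;
- $c'$ for each $\neg c$ in the head.

Let $\Phi$ be the conjunction of the primed copy of $P$ and, for all $a\in\mathcal A$ and $i<n$, the formulas
$$\Box\neg a^{(0)},\qquad\Box\Big(a^{(i+1)}\leftrightarrow\bigvee_{r\text{ with head atom }a}B_r^i\Big),\qquad\Box\big(a'\leftrightarrow a^{(n)}\big).$$

For a normal program, the sets $H_k\subseteq T_k$ that satisfy the rules in the minimality test of Proposition 1 are those closed under definite rules. Their least closed set is reached in $n$ iterations, which the atoms $a^{(i)}$ compute. Hence the classical models of $\Phi$, restricted to the primed atoms, are exactly the primed stable models of $P$.

Let $\mathit{eq}=\bigwedge_{a\in V}(a\leftrightarrow a')$. Let $\mathit{less}$ be a propositional formula of polynomial size saying that the primed visible letter precedes the unprimed one. Put
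$$\Psi=\Phi\wedge\langle(\mathit{eq}?;\tau)^*\rangle\mathit{less}.$$
A plan extends to a classical model of $\Psi$ iff there is a smaller plan of the same length. Both $\Psi$ and $\Delta$ are computable in polynomial time.

*The models of $\Delta$.* Call a trace *saturated* if $s$ and all atoms of $X$ hold everywhere. By (3), the classical models of $\Delta$ are exactly the saturated traces. Let $\mathbf T$ be saturated and $\mathbf H\le\mathbf T$. The last formula of (3) holds iff $\mathbf H$ is saturated or contains no $s$. If $\mathbf H$ is saturated, then all of $\Delta$ holds.

Suppose that $\mathbf H$ contains no $s$, so that $s$ has value 1 everywhere. Let $\mathbf J$ be the trace that agrees with $\mathbf T$ on $V$ and with $\mathbf H$ on $X$. We show by simultaneous induction that:

- $\mathit{val}(k,\varphi^s)$ is 2 if $\varphi$ holds classically at $k$ in $\mathbf J$, and is 1 otherwise;
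- $\mathit{val}(k,j,\rho^s)=2$ iff $\rho$ classically leads from $k$ to $j$ in $\mathbf J$.

Atoms and constants are immediate. Paths and diamonds use only minima and maxima, and the disjunct $s$ raises a diamond's value to at least 1. For boxes, if $y\in\{1,2\}$, then $\mathrm{imp}(x,y)$ is 1 when $x=2$ and $y=1$, and is 2 otherwise.

It follows that $(\Psi^s\to s)\to s$ has value 2 at time 0 iff $\Psi^s$ does. So, in this case, $\langle\mathbf H,\mathbf T\rangle$ is a model of $\Delta$ iff $\mathbf J$ satisfies $\Psi$.

*The stable models of $P\cup\Delta$.* Every such model $\mathbf T$ is saturated. Its restriction to $\mathcal A$ is stable for $P$, since otherwise we could shrink that restriction while keeping the trace saturated.

Now let $\mathbf T$ be any saturated trace whose restriction to $\mathcal A$ is stable for $P$. A model $\langle\mathbf H,\mathbf T\rangle$ of $P\cup\Delta$ with $\mathbf H<\mathbf T$ must agree with $\mathbf T$ on $\mathcal A$. So $\mathbf H$ is not saturated, and it contains no $s$. By the preceding analysis, such an $\mathbf H$ exists iff the plan $\mathbf T|_V$ extends to a classical model of $\Psi$. Therefore $\mathbf T$ is stable iff its plan is the least one of its length. QED
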